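\documentclass[preprint]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bw}{{\boldsymbol{\omega}}}
\newcommand{\Ve}{\mathcal{V}_\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Consistency of Variational Bayes Neural Networks from a Single Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field variational Bayes is a standard way to fit Bayesian neural networks.
Bhattacharya and Maiti proved that, in Gaussian regression with one hidden layer, the
variational posterior puts mass $o_P(n^{-\delta})$ outside each Hellinger neighborhood
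of the true density. Their proof, like later ones for the untempered likelihood,
controls the entropy of a sieve of networks. We give a short proof in which this part
of the argument disappears. When the noise scale is known, the squared Hellinger
distance to the truth is an affine function of the mean of one bounded statistic.
A single sample average therefore tests the truth against all distant alternatives at
once. The rest of the proof is a change of measure and a Lipschitz bound. A short
supplement handles an unknown scale, where it removes a loss in the rate and a
restriction on the number of nodes from the original results.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The posterior of a Bayesian neural network is expensive to compute, and variational
Bayes (VB) replaces it by the nearest member of a tractable family. For regression with
one hidden layer of logistic nodes, \citet{LEE} proved Hellinger consistency of the
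exact posterior, building on \citet{BSW}. \citet{BM} extended this to the Gaussian
mean-field variational posterior, with a polynomial rate for the mass outside a
Hellinger neighborhood. Their proof constructs a sieve, bounds its bracketing entropy
and the prior mass of its complement, and applies the likelihood ratio inequality of
\citet{WS}. It also estimates the prior mass of Kullback--Leibler (KL) neighborhoods,
the marginal likelihood, and the divergence between the variational and exact
posteriors.

General theory shortens some of these steps. \citet{ZG} obtain variational rates from
prior mass and testing conditions. \citet{RS} pass from the exact to the variational
posterior by one change of measure; see also \citet{NWGA}. These tools take tests, or
concentration of the exact posterior, as an input. For networks that input comes from
covering numbers, as in \citet{BSC} and \citet{OL}. Covering can be avoided by raising
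the likelihood to a power less than one \citep{AR,YPB,CA,CE}, but tempering changes the
variational posterior, and so does not give the theorem of \citet{BM}.

{\it Our contribution:} We prove the main results of \citet{BM}, their Theorems 3.1 and
3.2, with the same hypotheses and rate. The proof has no sieve, no covering, no
small-ball estimate and no lower bound on the marginal likelihood. It rests on the
following identity. If $l_0$ and $l_\bw$ are Gaussian regression densities with the same
scale $\sigma_0$, and $f_0$ is the regression function of $l_0$, then their squared
Hellinger distance $d_H$ satisfies
\begin{equation}\label{e:key}
E_\bw \exp\Big\{-\frac{(y-f_0(\bx))^2}{6\sigma_0^2}\Big\}
=\frac{\sqrt3}{2}-\frac{\sqrt3}{4}\,d_H(l_0,l_\bw).
\end{equation}
Lying outside a Hellinger neighborhood is thus a condition on the mean of one variable
with values in $[0,1]$, and Hoeffding's inequality supplies the test. We also recover
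their Theorems 4.1 and 4.4, on unknown scale, in a stronger form. That extension needs
one finite grid of weights.

The tools surrounding \eqref{e:key} are known. Testing with the average of a bounded
function is the classical route to weak consistency \citep[Chapter~6]{GV}, going back to
\citet{SCH}. Our test is a bounded relative of the chi-square test for signal detection
\citep{IS}. The change of measure is a version of the Donsker--Varadhan argument used by
\citet{ZG} and \citet{RS}, and the comparison with a narrow Gaussian around an
approximating network is taken from \citet{BM}. Closest in spirit is
\citet[Proposition~2]{BW}, who observe that weak consistency of the exact posterior
implies Hellinger consistency for Gaussian location mixtures whose scale is bounded
below. Identity \eqref{e:key} is an exact form of this phenomenon in regression, and we
are not aware of its earlier use for posterior or variational consistency.

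Section~\ref{s:model} fixes the model. Section~\ref{s:known} proves the main theorems,
and Section~\ref{s:unknown} treats unknown scale. Section~\ref{s:disc} discusses the
scope of the method. The Appendix proves the auxiliary statements.

\section{Model and Assumptions}\label{s:model}

We observe independent copies $(\bx_i,y_i)$, $1\le i\le n$, of a pair with
\[
y=f_0(\bx)+\xi,\qquad \bx\sim U(0,1)^m,\qquad \xi\sim N(0,\sigma_0^2),
\]
where $\xi$ is independent of $\bx$ and $m$ is fixed. The fitted networks are
\[
f_\bt(\bx)=\beta_0+\sum_{j=1}^{k_n}\beta_j\,
\psi\Big(\gamma_{j0}+\sum_{h=1}^m\gamma_{jh}x_h\Big),\qquad
\psi(z)=\frac1{1+e^{-z}} .
\]
The vector $\bt$ collects all $K=1+k_n(m+2)$ weights. The full parameter $\bw$ consists
of $\bt$ and, when the scale is unknown, one coordinate that determines $\sigma$. Write
$l_\bw$ for the density of $(\bx,y)$ when $\bx$ is uniform and
$y\mid\bx\sim N(f_\bt(\bx),\sigma^2)$, and $l_0$ for the true density. The corresponding
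laws are $P_\bw,P_0$ and the expectations are $E_\bw,E_0$. A superscript $n$ refers to
the whole sample.

\medskip
\noindent{\bf Approximation and growth:} Fix $0<a<1$ and $0\le\delta<1-a$. The conditions
of \citet{BM} concern the width and a deterministic sequence
$\bt_{0n}\in\mathbb R^K$:
\begin{align*}
&\text{(C1)}\quad k_n\sim n^a, &
&\text{(A1)}\quad \|f_{\bt_{0n}}-f_0\|_2=o(n^{-\delta}),\\
&\text{(A2)}\quad \|\bt_{0n}\|_2^2=o(n^{1-\delta}), &
&\text{(A3)}\quad \|\bt_{0n}\|_2^2=O(n^v)\ \text{ for some } v\ge1.
\end{align*}

\noindent{\bf Divergences:} For densities $g_1,g_2$, put
\[
d_{KL}(g_1,g_2)=\int g_1\log\frac{g_1}{g_2},\qquad
d_H(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2 .
\]
The Hellinger neighborhood of the truth is
$\Ve=\{\bw:d_H(l_0,l_\bw)<\varepsilon\}$.

\medskip
\noindent{\bf Variational posterior:} Given a prior density $p$, the posterior density
is
\[
\pi(\bw)=\frac{R(\bw)p(\bw)}{\int Rp},\qquad
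R(\bw)=\prod_{i=1}^n\frac{l_\bw(\bx_i,y_i)}{l_0(\bx_i,y_i)} .
\]
The variational posterior $\pi^*$ is a minimizer of $d_{KL}(q,\pi)$ over a family
$\mathcal Q_n$ of densities, chosen measurably in the data. To a nonrandom
$q\in\mathcal Q_n$ we attach the cost
\begin{equation}\label{e:Delta}
\Delta_n(q)=d_{KL}(q,p)+n\int d_{KL}(l_0,l_\bw)\,q(\bw)\,d\bw ,
\end{equation}
which also appears in \citet{AR} and \citet{ZG}.

\medskip
\noindent{\bf Gaussian integrals:} For a measurable function $g$, define
\[
T_g(\bx,y)=\exp\Big\{-\frac{(y-g(\bx))^2}{6\sigma_0^2}\Big\}\in[0,1],\qquad
\bar T_g=\frac1n\sum_{i=1}^nT_g(\bx_i,y_i).
\]
Completing the square in $y$ gives
\begin{align}
E_\bw T_g&=\Big(\frac{3\sigma_0^2}{3\sigma_0^2+\sigma^2}\Big)^{1/2}
\int\exp\Big\{-\frac{(f_\bt-g)^2}{2(3\sigma_0^2+\sigma^2)}\Big\}\,d\bx,\label{e:T}\\
d_H(l_0,l_\bw)&=2-2\Big(\frac{2\sigma\sigma_0}{\sigma_0^2+\sigma^2}\Big)^{1/2}
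\int\exp\Big\{-\frac{(f_\bt-f_0)^2}{4(\sigma_0^2+\sigma^2)}\Big\}\,d\bx.\label{e:H}
\end{align}
Both formulas hold with any measurable regression function in place of $f_\bt$. In
particular, $E_0T_{f_0}=t_0$, where $t_0=\sqrt3/2$.

\medskip
\noindent{\bf Hoeffding's inequality:} If $\bar T$ is the average of $n$ independent
$[0,1]$-valued variables with mean $\mu$, and $\eta>0$, then each of the events
$\{\bar T\ge\mu+\eta\}$ and $\{\bar T\le\mu-\eta\}$ has probability at most
$e^{-2n\eta^2}$ \citep{HOE}. This is the only cited result used in the proofs.

\section{Consistency of the variational posterior for known $\sigma$}\label{s:known}

In this section $\sigma=\sigma_0$ and $\bw=\bt$.

\medskip
\noindent{\bf Prior distribution:} The prior is $N(0,\zeta_n^2I_K)$, with $\zeta_n$
specified below in terms of a constant $\zeta>0$.

\medskip
\noindent{\bf Variational family:} $\mathcal Q_n$ consists of all Gaussian densities on
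$\mathbb R^K$ with diagonal covariance.

\begin{theorem}\label{t:1}
Assume (C1), (A1) and (A2), and let $\zeta_n^2=\zeta^2$. For every $\varepsilon>0$,
\[
E_0^n\,\pi^*(\Ve^c)=o(n^{-\delta}),\qquad\text{and hence}\qquad
\pi^*(\Ve^c)=o_{P_0^n}(n^{-\delta}).
\]
\end{theorem}

\begin{theorem}\label{t:2}
Assume (C1), (A1) and (A3), and let $\zeta_n^2=\zeta^2n^u$ with $u>v$. Then the
conclusion of Theorem~\ref{t:1} holds.
\end{theorem}

The two theorems have a common proof. We first exhibit one test of $l_0$ against all of
$\Ve^c$. Lemma~\ref{l:change} turns the test into a bound on $\pi^*(\Ve^c)$ in terms of
$\Delta_n(q)$, and Proposition~\ref{p:cost} provides a $q$ of small cost.

\begin{proof}[Proof of Theorems \ref{t:1} and \ref{t:2}]
When $\sigma=\sigma_0$ and $g=f_0$, the integrals in \eqref{e:T} and \eqref{e:H} both
equal $\int\exp\{-(f_\bt-f_0)^2/(8\sigma_0^2)\}\,d\bx$. Eliminating this integral gives
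\eqref{e:key}:
\[
\boxed{\,E_\bw T_{f_0}=t_0-\frac{\sqrt3}{4}\,d_H(l_0,l_\bw).\,}
\]
Put $\eta=\sqrt3\,\varepsilon/8$ and $S=\{\bar T_{f_0}\le t_0-\eta\}$. The mean of
$T_{f_0}$ is $t_0$ under $P_0$, and is at most $t_0-2\eta$ under every $P_\bw$ with
$\bw\in\Ve^c$. By Hoeffding's inequality, with
$\lambda=2n\eta^2=3n\varepsilon^2/32$,
\[
P_0^n(S)\le e^{-\lambda},\qquad \sup_{\bw\in\Ve^c}P_\bw^n(S^c)\le e^{-\lambda}.
\]
Lemma~\ref{l:change} now gives, for every nonrandom $q\in\mathcal Q_n$,
\begin{equation}\label{e:oracle}
E_0^n\,\pi^*(\Ve^c)\le\frac{32\,\{\Delta_n(q)+2\}}{3n\varepsilon^2}.
\end{equation}
By Proposition~\ref{p:cost} we can choose $q$ with $\Delta_n(q)=o(n^{1-\delta})$, so the
right side is $o(n^{-\delta})$. Markov's inequality gives the statement in probability.
\end{proof}

\begin{remark}
The derivation of \eqref{e:oracle} uses nothing about networks. The inequality holds for
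every $n$ and $\varepsilon$, every class of regression functions, every prior and every
variational family. The network and its assumptions enter only through the cost of
one~$q$.
\end{remark}

\section{Consistency of the variational posterior for unknown $\sigma$}\label{s:unknown}

When $\sigma$ is free, a smaller scale can offset an error in the regression function
and leave the mean of $T_{f_0}$ unchanged. Under such an alternative, however, some
network fits the data better than the true noise level allows. We test for this on a
grid of weights.

The priors and variational families below are products of those in
Section~\ref{s:known} with a factor for the scale. We consider both choices made by
\citet{BM}.

\medskip
\noindent{\bf Inverse-gamma factor:} The prior on $\sigma^2$ is a fixed inverse-gamma
law, and the variational factor ranges over all inverse-gamma laws.

\medskip
\noindent{\bf Transformed normal factor:} Here $\sigma=\log(1+e^\rho)$. The prior on
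$\rho$ is a fixed centered normal law, and the variational factor ranges over all normal
laws.

\begin{theorem}\label{t:3}
Assume the hypotheses of Theorem~\ref{t:1} or those of Theorem~\ref{t:2}. For either
scale factor and every $\varepsilon>0$,
\[
E_0^n\,\pi^*(\Ve^c)=o(n^{-\delta}),\qquad\text{and hence}\qquad
\pi^*(\Ve^c)=o_{P_0^n}(n^{-\delta}).
\]
\end{theorem}

For the inverse-gamma factor, Theorem 4.1 of \citet{BM} assumes $\delta>0$ and gives
$o_{P_0^n}(n^{\epsilon-\delta})$ for each $\epsilon>0$. For the transformed normal
factor, their Theorem 4.4 assumes $a<1/2$. Theorem~\ref{t:3} contains both.

\begin{proof}
By Proposition~\ref{p:test}, there is an $\eta>0$ such that Lemma~\ref{l:change} applies
with $B=\Ve^c$ and $\lambda=n\eta^2$ for all large $n$. By Proposition~\ref{p:cost2}, we
can choose $q\in\mathcal Q_n$ with $\Delta_n(q)=o(n^{1-\delta})$. Therefore
\[
E_0^n\,\pi^*(\Ve^c)\le\frac{\Delta_n(q)+2}{n\eta^2}=o(n^{-\delta}).\qedhere
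\]
\end{proof}

\begin{remark}
In the original proofs, the factor $n^\epsilon$ and the restriction $a<1/2$ come from
the prior mass lost when $\sigma$ is truncated. The test in Proposition~\ref{p:test}
works for all $\sigma>0$ at once, so the tails of the scale prior play no role.
\end{remark}

\section{Discussion}\label{s:disc}

With known Gaussian noise, the complement of a fixed Hellinger neighborhood can be tested
at an exponential rate however large the model is. Consistency of the variational
posterior then requires only one member of the variational family whose cost is $o(n)$.
For a different activation, depth or prior, only Proposition~\ref{p:cost} has to be
checked again.

Since \eqref{e:oracle} is nonasymptotic, under the hypotheses of Theorem~\ref{t:1} or
\ref{t:2} it also gives $E_0^n\pi^*(\mathcal V_{\varepsilon_n}^c)\to0$ for
$\varepsilon_n=n^{-\delta/2}$. We make no claim that this radius is optimal. Indeed
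\eqref{e:oracle} says nothing for $\varepsilon\le n^{-1/2}$, where tests that use the
complexity of the model can do better. We have considered only concentration of $\pi^*$,
and not the $L^2$ convergence of the variational point estimator, which \citet{BM}
discuss separately.

\section{Appendix}

\subsection{General lemmas}

\begin{lemma}\label{l:change}
Let $B$ be a measurable set of parameters, $S$ an event determined by the sample, and
$\lambda>0$. Suppose that
\begin{equation}\label{e:test}
P_0^n(S)\le e^{-\lambda},\qquad \int_BP_\bw^n(S^c)\,p(\bw)\,d\bw\le e^{-\lambda}.
\end{equation}
Then $E_0^n\,\pi^*(B)\le\{\Delta_n(q)+2\}/\lambda$ for every nonrandom
$q\in\mathcal Q_n$.
\end{lemma}

\begin{proof}
We may assume $\Delta_n(q)<\infty$. The variable $\int Rp$ is positive and has mean one
under $P_0^n$. For a density $g$ on the parameter space, put
\[
F(g)=\int g\log\frac{g}{Rp}=d_{KL}(g,\pi)-\log\int Rp .
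\]
The last term does not depend on $g$, so $F(\pi^*)\le F(q)$. Moreover
$E_0^nF(q)=\Delta_n(q)$ by Fubini's theorem, which applies because
$E_0^n(\log R)^+\le E_0^nR=1$.

Let $G(\bw)=1_B(\bw)1_{S^c}$. Using $\log z\le z-1$ and
$e^{\lambda G}\le1+e^\lambda G$,
\[
\lambda\,\pi^*(B)1_{S^c}-F(\pi^*)
=\int\pi^*\log\frac{e^{\lambda G}Rp}{\pi^*}
\le\Big(\int Rp-1\Big)+e^\lambda\,1_{S^c}\int_BRp .
\]
The first term on the right has mean zero. The second has mean at most one, by
\eqref{e:test} and the identity $E_0^n[R(\bw)1_{S^c}]=P_\bw^n(S^c)$. Hence
$\lambda E_0^n[\pi^*(B)1_{S^c}]\le\Delta_n(q)+1$. To this we add
$\lambda E_0^n[\pi^*(B)1_S]\le\lambda e^{-\lambda}\le1$.
\end{proof}

\begin{lemma}\label{l:lip}
For all $\bt,\bt'\in\mathbb R^K$,
\[
\|f_\bt-f_{\bt'}\|_\infty\le(1+\|\bt'\|_\infty)\,\|\bt-\bt'\|_1 .
\]
\end{lemma}

\begin{proof}
The function $\psi$ is bounded by one and is $1$-Lipschitz, so
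\[
|\beta_j\psi(z)-\beta_j'\psi(z')|\le|\beta_j-\beta_j'|+|\beta_j'|\,|z-z'| .
\]
On $[0,1]^m$ the two inputs to node $j$ differ by at most
$\sum_{h=0}^m|\gamma_{jh}-\gamma_{jh}'|$. Sum over $j$ and add $|\beta_0-\beta_0'|$.
\end{proof}

\subsection{Proposition for Theorems \ref{t:1} and \ref{t:2}}

\begin{proposition}\label{p:cost}
Assume the hypotheses of Theorem~\ref{t:1} or \ref{t:2}. Let
$q_n=N(\bt_{0n},s^2I_K)$, where $1/s=\sqrt n\,K(1+\|\bt_{0n}\|_\infty)$. Then
\begin{equation}\label{e:cost}
\int\|f_\bt-f_0\|_2^2\,q_n(\bt)\,d\bt=o(n^{-\delta}),\qquad
d_{KL}\big(q_n,N(0,\zeta_n^2I_K)\big)=o(n^{1-\delta}).
\end{equation}
Consequently $\Delta_n(q_n)=o(n^{1-\delta})$ when $\sigma$ is known.
\end{proposition}

\begin{proof}
Under $q_n$, the mean of $\|\bt-\bt_{0n}\|_1^2\le K\|\bt-\bt_{0n}\|_2^2$ is at most
$K^2s^2$. By Lemma~\ref{l:lip}, the mean of $\|f_\bt-f_{\bt_{0n}}\|_2^2$ is then at most
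$1/n$. The integral in \eqref{e:cost} is therefore at most
$2/n+2\|f_{\bt_{0n}}-f_0\|_2^2$, which is $o(n^{-\delta})$ by (A1).

The divergence in \eqref{e:cost} equals
\[
K\log\frac{\zeta_n}{s}-\frac K2+\frac{Ks^2+\|\bt_{0n}\|_2^2}{2\zeta_n^2}.
\]
Under either set of hypotheses $\zeta_n/s$ grows polynomially in $n$, so the first two
terms are $O(n^a\log n)=o(n^{1-\delta})$. Since $Ks^2\le1$, the last term is
$o(n^{1-\delta})$ under (A2), and it is $o(1)$ under (A3) with $\zeta_n^2=\zeta^2n^u$.

The final assertion follows from \eqref{e:Delta}, because
$d_{KL}(l_0,l_\bw)=\|f_\bt-f_0\|_2^2/(2\sigma_0^2)$ when $\sigma=\sigma_0$.
\end{proof}

\subsection{Lemma and propositions for Theorem \ref{t:3}}

This subsection is not used for Theorems~\ref{t:1} and \ref{t:2}.

\begin{lemma}\label{l:dich}
For each $\varepsilon>0$ there is an $\eta\in(0,1/2]$, independent of $n$, such that
every $\bw\in\Ve^c$ satisfies
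\[
E_\bw T_{f_0}\le t_0-2\eta\qquad\text{or}\qquad E_\bw T_{f_\bt}\ge t_0+3\eta .
\]
\end{lemma}

\begin{proof}
Suppose not. Then for each $j\ge2$ there are a network $f_j$, of some width, and a scale
$\sigma_j$, whose density $l_j$ and expectation $E_j$ satisfy
$d_H(l_0,l_j)\ge\varepsilon$ and
\[
t_0-2/j<E_jT_{f_0}\le E_jT_{f_j}<t_0+3/j .
\]
The middle inequality comes from \eqref{e:T}. Thus both means tend to $t_0$. Since
$E_jT_{f_j}=\{3\sigma_0^2/(3\sigma_0^2+\sigma_j^2)\}^{1/2}$, we get
$\sigma_j\to\sigma_0$. The ratio of the two means is
\[
\int\exp\Big\{-\frac{(f_j-f_0)^2}{2(3\sigma_0^2+\sigma_j^2)}\Big\}\,d\bx ,
\]
and it tends to one, so $f_j\to f_0$ in measure. Bounded convergence in \eqref{e:H} gives
$d_H(l_0,l_j)\to0$, a contradiction.
\end{proof}

\begin{proposition}\label{p:test}
Assume the hypotheses of Theorem~\ref{t:3}, and take $\eta$ from Lemma~\ref{l:dich}. For
all large $n$, some event $S$ satisfies \eqref{e:test} with $B=\Ve^c$ and
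$\lambda=n\eta^2$.
\end{proposition}

\begin{proof}
Put $C_n=\zeta_n\sqrt n$ and $h=\eta\sigma_0/\{K(1+C_n)\}$, and let
$\mathcal N=h\mathbb Z^K\cap[-C_n,C_n]^K$. Then
$\log|\mathcal N|\le K\log(1+2C_n/h)=O(n^a\log n)=o(n)$. Define
\[
S=\{\bar T_{f_0}\le t_0-\eta\}\ \cup\
\bigcup_{\bt'\in\mathcal N}\{\bar T_{f_{\bt'}}\ge t_0+\eta\}.
\]
By \eqref{e:T}, $E_0T_g\le t_0$ for every $g$, with equality at $g=f_0$. Hoeffding's
inequality gives
\begin{equation}\label{e:I}
P_0^n(S)\le(1+|\mathcal N|)\,e^{-2n\eta^2}.
\end{equation}

Now let $\bw\in\Ve^c$ with $\|\bt\|_\infty\le C_n$. Rounding each coordinate toward zero
gives $\bt'\in\mathcal N$ with $\|\bt-\bt'\|_1\le Kh$, and Lemma~\ref{l:lip} gives
$\|f_\bt-f_{\bt'}\|_\infty\le\eta\sigma_0$. The map $z\mapsto e^{-z^2/(6\sigma_0^2)}$ is
$(1/\sigma_0)$-Lipschitz, so $|T_{f_\bt}-T_{f_{\bt'}}|\le\eta$. By Lemma~\ref{l:dich},
either $E_\bw T_{f_0}\le t_0-2\eta$ or $E_\bw T_{f_{\bt'}}\ge t_0+2\eta$. In both cases
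Hoeffding's inequality gives $P_\bw^n(S^c)\le e^{-2n\eta^2}$. The prior probability that
$\|\bt\|_\infty>C_n$ is at most $2Ke^{-n/2}$, and therefore
\begin{equation}\label{e:II}
\int_{\Ve^c}P_\bw^n(S^c)\,p(\bw)\,d\bw\le e^{-2n\eta^2}+2Ke^{-n/2}.
\end{equation}
Since $\eta^2\le1/4$, the right sides of \eqref{e:I} and \eqref{e:II} are at most
$e^{-n\eta^2}$ for large $n$.
\end{proof}

\begin{proposition}\label{p:cost2}
Under the hypotheses of Theorem~\ref{t:3}, there are nonrandom $q\in\mathcal Q_n$ with
$\Delta_n(q)=o(n^{1-\delta})$.
\end{proposition}

\begin{proof}
With $U=\sigma_0^2/\sigma^2$,
\[
d_{KL}(l_0,l_\bw)=\frac{U-1-\log U}{2}+\frac{U}{2\sigma_0^2}\,\|f_\bt-f_0\|_2^2 .
\]
Take $q=q_n\otimes r_n$, with $q_n$ from Proposition~\ref{p:cost}. The KL divergence adds
over products. By \eqref{e:cost}, it therefore suffices to find a scale factor $r_n$
with
\begin{equation}\label{e:scale}
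E_{r_n}(U-1-\log U)=O(1/n),\qquad E_{r_n}U=O(1),\qquad d_{KL}(r_n,r)=O(\log n),
\end{equation}
where $r$ is the prior of the scale coordinate.

For the inverse-gamma factor, let $n\ge2$ and let $r_n$ have shape $n$ and scale
$n\sigma_0^2$. Then $U$ is gamma with shape $n$ and rate $n$, so $E_{r_n}U=1$ and
\[
0\le E_{r_n}(-\log U)\le E_{r_n}(1/U)-1=\frac1{n-1}.
\]
This gives the first two bounds. We compute the divergence in the coordinate $U$. Under
$r_n$ the density of $U$ is at most $n$, being a convolution of exponential densities of
rate $n$. Under the prior $U$ has a fixed gamma law, whose log-density is a linear
combination of $1$, $U$ and $\log U$. These have bounded means under $r_n$, so
$d_{KL}(r_n,r)\le\log n+O(1)$.

For the transformed normal factor, define $\rho_0$ by $\sigma_0=\log(1+e^{\rho_0})$, and
let $r_n$ be the law of $\rho_0+Z/\sqrt n$ with $Z\sim N(0,1)$. Then
$d_{KL}(r_n,r)=\frac12\log n+O(1)$. Since $z/(1+z)\le\log(1+z)$ for $z>0$,
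\[
0\le\frac{d\log\sigma}{d\rho}=\frac{e^\rho/(1+e^\rho)}{\log(1+e^\rho)}\le1 ,
\]
and so $|\log U|\le2|Z|/\sqrt n$. Using $e^w-1-w\le\frac12w^2e^{|w|}$ with $w=\log U$,
\[
E_{r_n}(U-1-\log U)\le\frac2n\,E\big[Z^2e^{2|Z|}\big],\qquad
E_{r_n}U\le E\,e^{2|Z|}.
\]
This proves \eqref{e:scale} in both cases.
\end{proof}

\end{document}
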